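\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ldim}{\operatorname{Ldim}}

\title{Bandit Prediction with an Almost Perfect Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster repeatedly guesses one of $d$ choices with the help of $n$ experts and is told only whether each guess was right. The sequence is fixed in advance and some expert errs at most $b$ times. We show that the optimal expected number of mistakes is $\Theta(d\log_d n+b)$, which answers a question of Filmus, Hanneke, Mehalel, and Moran. When $\log_d n\to\infty$ and $b=o(d\log_d n)$, it equals $(1+o(1))\log_{\beta}n$ with $\beta=d^{d/(d-1)}/(d-1)$. We also determine the excess over $b$ within a universal constant factor for all $n\ge d\ge2$ and $b\geq 0$. This closes the logarithmic gaps in the minimax regret of bandit multiclass classification with finitely many experts.
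\end{abstract}

\section{Introduction}

Consider a forecaster who must guess, day after day, which one of $d$ products a customer wants. Before making an offer, it collects a recommendation from each of $n$ experts. A customer who gets the right offer accepts it, and any other customer leaves without saying what they came for. One of the experts is wrong on at most $b$ days, but the forecaster does not know which one. How many customers must it lose?

If the correct choice is announced every day, this is the classical problem of combining expert advice \cite{LW94,Vovk90,CFHHSW97}. Br\^anzei and Peres \cite{BP} proved that the optimal expected loss is then $(1+o(1))\log_4 n$ whenever $b=o(\log n)$, for any number of choices. Their method is to test a potential function against an adversary that picks the correct choice uniformly from a subset of the options. A potential that passes this test bounds the loss against every adversary, and the forecaster's probabilities can be read off from its differences.

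The version above, with only right-or-wrong answers, is known as \emph{bandit feedback} \cite{AL99,KST08}. Filmus, Hanneke, Mehalel, and Moran \cite{FHMM24} showed that with a perfect expert the optimal loss is $\Theta(d\log_d n)$. For general $b$ they obtained $\Theta(d\log_d n+db)$ against an adaptive adversary, for which an expert's mistake counts only if the feedback exposes it. For a sequence fixed in advance, that is, an \emph{oblivious} adversary, their bounds are
\[
\Omega(d\log_d n+b)\qquad\text{and}\qquad O(d\log_d n+db).
\]
They left open the problem of finding the tight bound for all $b$ \cite[Section 1.2]{FHMM24}. We solve it by carrying the method of \cite{BP} over to bandit feedback.

\subsection{Our Results}

Throughout, $n\ge d\ge2$ and $b\ge0$ are integers, and the constants in $O,\Omega,\Theta$ are universal. Let $\ell(n,d,b)$ be the optimal expected loss against an oblivious adversary, with no limit on the number of rounds. Define
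\[
\beta_d=\frac{d^{d/(d-1)}}{d-1}\qquad\text{and}\qquad \Lambda=\log_{\beta_d}n .
\]
Then $\beta_2=4$ and $\Lambda=\Theta(d\log_d n)$.

\begin{theorem}[Upper Bound]\label{thm:ub}
We have $\ell(n,d,0)\le\Lambda$ and, for $b\ge1$,
\[
\ell(n,d,b)\le \Lambda+2b\log_2(1+\Lambda/b)+5b .
\]
A forecaster that does not know $b$ can guarantee an expected loss of at most $2\Lambda+5b$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lb}
We have $\ell(n,d,b)\ge b+\max\left\{\Lambda-8d,\ \frac1{12}\,d\log_d n\right\}$.
\end{theorem}

Hence $\ell(n,d,b)=\Theta(d\log_d n+b)$: each mistake of the best expert costs the forecaster $O(1)$ mistakes, however many choices there are. Moreover, if $\log_d n\to\infty$, then $\ell(n,d,b)=(1+o(1))\Lambda$ if and only if $b=o(d\log_d n)$. Here $d$ may vary with $n$. For $d=2$ the feedback reveals the correct choice, and we recover the term $\log_4n$. For $b=0$, the analysis of \cite{FHMM24} gives the upper bound $\frac{d}{d-1}\Lambda$.

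When $b$ is large, the natural quantity is the \emph{regret} $\ell(n,d,b)-b$. We determine it together with the minimax regret $R(n,d,T)$ over arbitrary sequences of $T$ rounds. With $s=\sqrt{db}$, let
\[
\rho(n,d,b)=d\log_d n+\sqrt{b\ln n}+\psi,\qquad
\psi=\begin{cases}
s\sqrt{1+\log_d(n/s)}&\text{if } 0<s\le n,\\
n\,\bigl(1+\ln(s/n)\bigr)&\text{if } s\ge n,
\end{cases}
\]
where $\psi=0$ if $b=0$.

\begin{theorem}[Optimal Regret]\label{thm:regret}
For all $b\ge0$ and $T\ge1$,
\[
\ell(n,d,b)=b+\Theta\bigl(\rho(n,d,b)\bigr)\qquad\text{and}\qquad
R(n,d,T)=\Theta\bigl(\min\{T,\rho(n,d,T)\}\bigr).
\]
\end{theorem}

Since $\psi\le s\sqrt{2\log_d n}$, we always have
\begin{equation}\label{eq:rho}
\rho(n,d,b)=O\Bigl(d\log_d n+\sqrt{db\log_d n}\Bigr),
\end{equation}
and this is tight when $n\ge db$.

The closest earlier bounds on $R$ are those of Erez, Cohen, Koren, Mansour, and Moran \cite{ECKMM24}, namely
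\[
O\Bigl(\min\bigl\{\sqrt{dT\log n},\ n\log(nT)+\sqrt{T\log n}\bigr\}\Bigr)
\quad\text{and}\quad
\widetilde\Omega\Bigl(\min\bigl\{\sqrt{dT},\ n+\sqrt T\bigr\}\Bigr),
\]
where $\widetilde\Omega$ hides logarithmic factors and the term $\sqrt{dT\log n}$ comes from EXP4 \cite{ACFS02}. Theorem~\ref{thm:regret} improves that term by a factor of $\sqrt{\log d}$. It also shows that a logarithm must multiply $n$, and identifies it. In terms of $b$, the algorithm of Allen-Zhu, Bubeck, and Li \cite{ABL18} has regret $O(\sqrt{db\log(n+T)}+d\log(n+T))$. That bound allows arbitrary losses, but it grows with the number of rounds.

Finally, the gap left in \cite{FHMM24} has a counterpart for infinite classes of experts \cite[Table 1]{FHMM24}, which we close as well.

\begin{theorem}[Infinite Classes]\label{thm:class}
Suppose the experts form a class of $[d]$-valued functions with Littlestone dimension $L\geq 1$, and one of them makes at most $b$ mistakes. Then a forecaster that does not know $b$ can guarantee expected loss at most $2b+O(dL)$. For some such class, every forecaster has worst case expected loss at least $b+dL/6$.
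\end{theorem}

Theorem~\ref{thm:ub} follows from an abstract theorem (Theorem~\ref{thm:abstract}) modeled on the one in \cite{BP}. The new feature is that each possible guess gets its own step size, the smallest one that passes the test against the uniform adversary. Likely guesses then trigger small updates, so a wrong expert is penalized either rarely or lightly. This is what removes the factor $d$ from the term $db$. Theorem~\ref{thm:regret} needs a second potential, for which the coefficient of $b$ is close to one.

\subsection{Further Related Work}

The full information problem was analyzed for all $b$ and two choices in \cite{CFHHSW97,FHMM23}. Deterministic mistake bounds with bandit feedback appear in \cite{AL99,DH13,Long20}. For bandits with expert advice and arbitrary loss vectors, the minimax rate is $\sqrt{dT\log(n/d)}$ \cite{Kale14,CIM25}. Our upper bounds use the fact that each round has a single correct choice.

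Several of our tools come from earlier work. The update in Definition~\ref{def:succ} is the Soft-Bayes rule of \cite{OLL17}. The potential in Section~\ref{sec:regret} is implicitly normalized as in \cite{AB09}, and it combines exponential weights with a logarithmic barrier in the spirit of \cite{BCL18,ECKMM24}. Ignoring a small minority of the experts in order to get bounds in terms of $b$ is an idea from \cite{AAGO06,ABL18}. The experts in Lemma~\ref{lem:late} follow the construction of \cite{ECKMM24}. Representing a class by a pool of subclasses goes back to \cite{AL99,BPS09,DH13}.

\section{Preliminaries}

\begin{definition}[Decomposition]
A \emph{decomposition} is a partition $(S_1,\dots,S_d)$ of the experts, where $S_j$ is the possibly empty set of experts advising choice $j\in[d]$.
\end{definition}

A \emph{sequence} is a finite list of rounds, each consisting of a decomposition and a correct choice $y$. In each round the forecaster sees the decomposition, makes a possibly random guess, and learns whether the guess equals $y$. Let $M$ be the number of its mistakes and $M_i$ that of expert $i$. Then
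\[
\ell(n,d,b)=\inf\ \sup_{\min_i M_i\le b}\E M,\qquad
R(n,d,T)=\inf\ \sup_{T\text{ rounds}}\bigl(\E M-\min_i M_i\bigr),
\]
where the infima are over forecasters and the suprema over sequences.

Our first algorithm keeps as its state a probability vector $w$ on the experts with positive entries. We write $w(S)=\sum_{i\in S}w_i$.

\begin{definition}[Successor State]\label{def:succ}
Suppose the forecaster guesses $j$, where $0<w(S_j)<1$. Let $C$ be the set of experts consistent with the answer: $C=S_j$ if the guess is right, and $C=[n]\setminus S_j$ otherwise. The \emph{successor} of $w$ with step $\theta\in(0,1)$ is
\[
w_i'=(1-\theta)\,w_i+\theta\,\frac{w_i\mathbf 1[i\in C]}{w(C)} .
\]
\end{definition}

\begin{example}
Let $w$ be uniform on four experts, with $S_1=\{1,2\}$, $S_2=\{3\}$, $S_3=\{4\}$. If the forecaster guesses $2$ with step $1/2$, the successor is $(1,1,5,1)/8$ when the guess is right and $(7,7,3,7)/24$ when it is wrong.
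\end{example}

We will use the identity
\begin{equation}\label{eq:beta}
\ln\beta_d=\frac{\ln d}{d-1}+\ln\frac{d}{d-1}.
\end{equation}
Both terms decrease with $d$, and the second is at most the first. So $\beta_d$ is decreasing and $\frac12(d-1)\log_dn\le\Lambda\le(d-1)\log_dn$.

\section{Properties of the Optimal Loss}

We say that regret $r$ is \emph{forced within $T$ rounds} if for every forecaster there are a sequence of at most $T$ rounds and an expert $i$ with $\E M-M_i\ge r$. It is \emph{forced within $b$ mistakes} if the same holds with the limit on the length replaced by $M_i\le b$. The first property with $T=b$ implies the second.

By averaging, it suffices to exhibit a random sequence and expert that achieve expected regret $r$ against every deterministic forecaster. A construction may use fewer than $n$ experts, since experts can be duplicated.

\begin{lemma}\label{lem:pad}
If regret $r$ is forced within $T$ rounds, then $R(n,d,T)\ge r$. If it is forced within $b$ mistakes, then $\ell(n,d,b)\ge b+r$.
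\end{lemma}
\begin{proof}
Given a forecaster, take the corresponding sequence and expert $i$. Append rounds with a fixed decomposition and independent uniform correct choices. In each of them the forecaster and expert $i$ both err with conditional probability $1-1/d$, so $\E[M-M_i]$ does not change. For the first claim, stop at length $T$. For the second, stop when $M_i=b$ or when $k$ rounds have been appended; then $\E M_i\to b$ as $k\to\infty$. The resulting random sequence is independent of the forecaster's coins, so some fixed sequence does at least as well as the average.
\end{proof}

Next we treat a perfect expert. Part (i) below is standard \cite{DH13,FHMM24}.

\begin{lemma}[Perfect Expert]\label{lem:perfect}
\textbf{(i)} Regret $\frac12\min\{T,\frac16d\log_dn\}$ is forced within $T$ rounds by sequences with a perfect expert. \textbf{(ii)} Every $r<\Lambda-8d$ is forced within $0$ mistakes.
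\end{lemma}
\begin{proof}
In both parts the correct choice is always the advice of a hidden expert, chosen uniformly at the start, and the forecaster is deterministic.

(i) Let $m=\lfloor\log_dn\rfloor$ and take the vectors in $[d]^m$ as experts. There are $m$ phases of $\lfloor d/2\rfloor$ rounds, and in phase $k$ each expert advises its $k$-th coordinate. The forecaster can be right during a phase only if the hidden coordinate is among the guesses it would make on hearing only negative answers in that phase. So it errs in each round with probability at least $1/2$. There are $m\lfloor d/2\rfloor\ge\frac16d\log_dn$ rounds, and we keep at most the first $T$.

(ii) Let all advice be independent and uniform in $[d]$. Let $n_t$ be the number of experts consistent with the first $t$ answers. Given the forecaster's observations, the hidden expert is uniform among them. Let $x_j$ be the fraction of the $n_{t-1}$ consistent experts that advise $j$ in round $t$, and let $\Delta_t=\max_j|x_j-1/d|$. Conditionally on the earlier rounds, $\E\Delta_t^2\le\sum_j\operatorname{Var}x_j\le1/n_{t-1}$.

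If the guessed choice has fraction $x$, the forecaster errs with probability $1-x$, and the expected decrease of $\ln n_t$ is
\begin{align}
x\ln\frac1x+(1-x)\ln\frac1{1-x}
&\le x\ln d+(1-x)\ln\frac d{d-1}\notag\\
&=(1-x)\ln\beta_d+\frac{\ln d}{d-1}(dx-1)\ \le\ (1-x+d\Delta_t)\ln\beta_d ,\label{eq:entropy}
\end{align}
by Gibbs' inequality and \eqref{eq:beta}.

Let $\tau$ be the first $t\ge0$ with $n_t<16d^2$. Call a round $t\le\tau$ \emph{balanced} if $\Delta_t\le1/(2d)$. By Markov's inequality this has conditional probability at least $3/4$, and it implies $n_t\le(1-\frac1{2d})n_{t-1}$. Thus $\E\tau<\infty$. Summing backwards from the last balanced round gives
\[
\E\sum_{t\le\tau}\Delta_t\le\E\sum_{t\le\tau}n_{t-1}^{-1/2}
\le\frac43\,\E\sum_{t\text{ balanced}}n_{t-1}^{-1/2}
\le\frac43\cdot\frac1{4d}\sum_{k\ge0}\Bigl(1-\frac1{2d}\Bigr)^{k/2}\le2 .
\]
By \eqref{eq:entropy}, the expected loss up to time $\tau$ is at least $\Lambda-\log_{\beta_d}(16d^2)-2d\ge\Lambda-8d$. Truncating the sequence at a large enough length proves the claim.
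\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Combine Lemma~\ref{lem:pad} with the two parts of Lemma~\ref{lem:perfect}, taking $T$ large in (i).
\end{proof}

\section{Lower Bound}

We now prove the lower bounds of Theorem~\ref{thm:regret} using three adversaries. The first is the classical one for two choices.

\begin{lemma}\label{lem:coin}
If $T\ge\log_2n$, then regret $\frac16\sqrt{T\log_2n}$ is forced within $T$ rounds.
\end{lemma}
\begin{proof}
Let $m=\lfloor\log_2n\rfloor$ and $k=\lfloor T/m\rfloor$. The experts are the vectors in $\{1,2\}^m$, and they advise their successive coordinates in $m$ phases of $k$ rounds. The correct choices are fair coin flips. The forecaster errs at least $mk/2$ times in expectation. The best expert errs $mk/2-m\,\E|X|/2$ times in expectation, where $X$ is a sum of $k$ random signs. By Khintchine's inequality $\E|X|\ge\sqrt{k/2}$, so the regret is at least $m\sqrt{k/8}\ge\sqrt{T\log_2n/32}$.
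\end{proof}

For the other two adversaries, let $d\ge3$, put $K=d-1$, and rename the choices $0,1,\dots,K$.

\begin{definition}[Neutral and Tilted Rounds]
In both kinds of round the correct choice is $0$ with probability $2/5$. With the remaining probability, it is uniform in $[K]$ if the round is \emph{neutral}, and equals $j\in[K]$ if the round is \emph{tilted to $j$}. A \emph{probe} is a guess other than $0$.
\end{definition}

We measure the \emph{gain} of a prediction as its probability of being correct minus $2/5$. Predicting $0$ has gain $0$. Predicting $j$ in a round tilted to $j$ has gain $1/5$. Every other prediction has gain between $-2/5$ and $-1/10$.

The second adversary lets an expert that has fallen behind overtake the leader. The forecaster must then keep probing on every time scale.

\begin{lemma}\label{lem:late}
Let $G,I\ge1$ be integers with $GK+1\le n$ and $10^IG^2K\le T$. Then regret $r=IGK/80$ is forced within $T$ rounds.
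\end{lemma}
\begin{proof}
There is a default expert that always advises $0$, and an expert $(g,j)$ for each $g\in[G]$ and $j\in[K]$. Time is divided into \emph{sweeps} of $G$ rounds. In round $g$ of a sweep, each expert $(g,j)$ advises $j$ and all others advise $0$. Let $h_k=5^kIGK$. For $k\in[I]$, \emph{epoch} $k$ consists of the sweeps $h_{k-1}+1,\dots,h_k$. The total number of rounds is $Gh_I\le T$.

Under the distribution $\PP_0$ all rounds are neutral. Under $\PP_{g,j,k}$ the sequence ends with epoch $k$, round $g$ of each sweep of that epoch is tilted to $j$, and all other rounds are neutral. Suppose some forecaster has regret less than $r$ against every expert on every sequence of at most $T$ rounds.

Fix $g,j,k$, write $h=h_{k-1}$, and let $\mathcal E$ be the event that the forecaster guesses $j$ in at least one of the $4h$ tilted rounds. Under $\PP_{g,j,k}$, expert $(g,j)$ has total gain at least $4h/5-2h/5$. The forecaster has expected total gain at most $\frac{4h}5\PP_{g,j,k}(\mathcal E)$. Since $r\le h/5$, it follows that $\PP_{g,j,k}(\mathcal E)\ge1/4$.

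Couple the two distributions by taking a neutral sequence and changing each nonzero correct choice in those $4h$ rounds to $j$. Use the same coins for the forecaster. The two runs agree until, in one of those rounds of the neutral run, the forecaster guesses $j$ or makes a correct probe. If this never happens, then $\mathcal E$ fails. Therefore
\[
\frac14\le\E_0N_{g,j,k}+\frac3{5K}\sum_{j'\in[K]}\E_0N_{g,j',k},
\]
where $N_{g,j',k}$ counts the guesses of $j'$ in those rounds. Summing over $g,j,k$ shows that the total number $N$ of probes satisfies $IGK/4\le\frac85\E_0N$. So under $\PP_0$ the expected regret against the default expert is at least $\E_0N/10>r$, a contradiction.
\end{proof}

The third adversary hides a slightly better expert in a crowd that is regrouped in every round.

\begin{lemma}\label{lem:hidden}
Let $m\ge1$ and $q\ge128K$ be real numbers with $mq^2=KT$ and $n\ge24\,d^mq\ln(32dT)$. Then regret $mq/2560$ is forced within $T$ rounds.
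\end{lemma}
\begin{proof}
In each of $T$ rounds, every expert independently advises each $j\in[K]$ with probability $1/q$, and advises $0$ otherwise. A hidden expert $i^*$ is chosen uniformly. A round is tilted to the advice of $i^*$ if that advice is nonzero, and is neutral otherwise.

Fix a deterministic forecaster. Let $D$ be the number of tilted rounds, $N$ the number of probes, and $Z\le\min\{D,N\}$ the number of probes that agree with $i^*$. Comparing gains,
\begin{equation}\label{eq:DNZ}
\E[M-M_{i^*}]\ge\E\Bigl[\frac{D-Z}5+\frac{N-Z}{10}\Bigr].
\end{equation}

We first control the posterior distribution of $i^*$. Give each expert $i$ a counter $Y_i$, initially $0$. When $j$ is probed, $Y_i$ grows by $1$ if $i$ advised $j$, and by $1/K$ if $i$ advised another nonzero choice. Let $Q_i$ be the probability of the forecaster's observations so far given $i^*=i$, divided by their probability when all rounds are neutral. In the two cases just described, $Q_i$ is multiplied by at most $K\le d$ and by at most $(1-\frac3{5K})^{-1}\le e^{1/K}\le d^{1/K}$, respectively. Otherwise it does not change. Hence $Q_i\le d^{Y_i}$.

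The average $\bar Q$ of the $Q_i$ is the likelihood ratio of the actual process against the neutral one. Stopping when it first falls below $1/8$ shows that this ever happens with probability at most $1/8$. Call $i$ \emph{light} if $Y_i<m$. The posterior probability of $i$ is $Q_i/(n\bar Q)$. So if $\bar Q\ge1/8$, each light expert has posterior probability at most
\[
\pi=\frac{8d^m}n\le\frac1{3q\ln(32dT)} .
\]

Consider a round that starts with $\bar Q\ge1/8$. For $j\in[K]$, let $x_j$ be the posterior mass of the light experts that advise $j$. The new advice is independent of $i^*$ and of the past, so it does not change the posterior. Given the past, $x_j$ is a sum of independent variables in $[0,\pi]$ with total mean at most $1/q$. The Chernoff bound gives $\PP(x_j\ge2/q)\le e^{-1/(3q\pi)}\le1/(32dT)$. Since $x_j\le1$,
\[
\E\bigl(\max_jx_j-2/q\bigr)_+\le\frac1{32T}.
\]
If $j$ is probed in this round, the expected increase of $Y_{i^*}$, counted only when $i^*$ is light, is $x_j+\frac1K\sum_{j'\ne j}x_{j'}\le2\max_{j'}x_{j'}$.

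Let $N_0=\lfloor mq/64\rfloor$, and let $\tau$ be the round of the $N_0$-th probe, or $T$ if there is none. Let $\widetilde Y$ be the total increase of $Y_{i^*}$ over the rounds up to $\tau$ that start with $i^*$ light and $\bar Q\ge1/8$. Then
\[
\E\widetilde Y\le\frac{4N_0}q+\frac1{16}\le\frac m8 .
\]
So with probability at least $3/4$ we have both $\widetilde Y<m$ and $\bar Q\ge1/8$ throughout. In that case, by induction on the round, $i^*$ stays light through round $\tau$, and fewer than $m$ of the probes up to $\tau$ agree with it.

Finally, $D$ is binomial with mean $KT/q=mq\ge256$. By Chebyshev's inequality, $D\ge mq/2$ with probability at least $3/4$. Thus all these events hold together with probability at least $1/2$. When they do, either $N\ge N_0$ and $N-Z\ge N_0-m\ge mq/128$, or $N<N_0$ and $D-Z\ge mq/2-m\geq mq/4$. The lemma follows from \eqref{eq:DNZ}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:regret}]
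Let $T_0=2^{13}d\log_dn$. If $T<T_0$, Lemmas~\ref{lem:pad} and~\ref{lem:perfect}(i) give $R(n,d,T)=\Omega(T)$. If $b<T_0$, then $\rho(n,d,b)=O(d\log_dn)$ by \eqref{eq:rho}, and Theorem~\ref{thm:lb} applies. By Lemma~\ref{lem:pad}, it remains to force regret $\Omega(\rho(n,d,T))$ within $T\ge T_0$ rounds.

It is enough to treat each of the three terms of $\rho$ separately. Lemmas~\ref{lem:perfect}(i) and~\ref{lem:coin} handle the first two. Consider $\psi$, with $s=\sqrt{dT}$. If $d=2$, then $\psi=O(\sqrt{T\ln n})$, so assume $d\ge3$. Apply Lemma~\ref{lem:late} with
\[
G=\min\Bigl\{\Bigl\lfloor\frac{n-1}K\Bigr\rfloor,\Bigl\lfloor\sqrt{\frac T{10K}}\Bigr\rfloor\Bigr\}\ge1,\qquad
I=\Bigl\lfloor\log_{10}\frac T{G^2K}\Bigr\rfloor\ge1 .
\]
Here $GK=\Omega(\min\{n,s\})$ and $T/(G^2K)\ge KT/n^2\ge\frac23(s/n)^2$. The regret forced is therefore $\Omega(\psi)$ if $s\ge n$, and $\Omega(s)$ if $s\le n$.

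The only case left is $m:=\frac12\log_d(n/s)\ge1$, in which $\psi\le s\sqrt{3m}$. If $d^m<24\ln(32dT)$, then $dm\le d^m<24\ln(32n^2)$, and again $\psi=O(\sqrt{T\ln n})$. Otherwise let $q=\sqrt{KT/m}\le s$. Then $n=d^{2m}s\ge24\,d^mq\ln(32dT)$. Also $q\ge128K$, because $T\ge T_0$ and $m\le\frac12\log_dn$. Lemma~\ref{lem:hidden} now forces regret $\sqrt{mKT}/2560=\Omega(\psi)$.
\end{proof}

\section{Abstract Theorem}

In this section the forecaster has an arbitrary set of states, and each expert $i$ has a potential $f_i$ on that set. The main condition is the following test. If the correct choice were uniform among the $a$ advised choices, each guess would be wrong with probability $(a-1)/a$, and its average progress should equal this cost.

\begin{theorem}[Abstract Theorem]\label{thm:abstract}
Let $\kappa\ge0$. Suppose that for every state $w$, every decomposition whose set $A$ of advised choices has size $a\ge2$, and every $j\in A$, there are states $w^{j+},w^{j-}$ and numbers $u_j>0$, $v_j\ge0$ such that the following hold.
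\begin{enumerate}
\item Boundary: every $f_i$ is nonnegative.
\item Decomposition property: $f_i(w^{j+})\le f_i(w)-u_j$ for $i\in S_j$, and $f_i(w^{j-})\le f_i(w)-v_j$ for $i\notin S_j$, where
\[
\frac1a\,u_j+\frac{a-1}a\,v_j=\frac{a-1}a .
\]
\item Bounded penalty: for every $i$, both $f_i(w^{j+})$ and $f_i(w^{j-})$ are at most $f_i(w)+\kappa\max\{u_j,v_j\}$.
\end{enumerate}
Let the forecaster guess $j\in A$ with probability $p_j$ proportional to $1/u_j$, and move to $w^{j+}$ if the guess is right and to $w^{j-}$ otherwise. If the experts are unanimous, let it follow them and keep its state. Then, starting from any state $w^0$, on every sequence and for every expert $i$,
\[
\E M\le f_i(w^0)+(1+2\kappa)M_i .
\]
\end{theorem}
\begin{proof}
Fix $i$ and a round with correct choice $y$, and condition on the current state $w$. Let $w'$ be the next state. We claim that
\begin{equation}\label{eq:step}
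\PP(\text{mistake})\le f_i(w)-\E f_i(w')+(1+2\kappa)\mathbf 1[i\notin S_y].
\end{equation}
Summing \eqref{eq:step} over the rounds and using the boundary condition proves the theorem.

The claim is clear if the experts are unanimous. Otherwise, the product $p_ju_j$ has the same value $c=(\sum_{j\in A}1/u_j)^{-1}$ for all $j\in A$. The decomposition property gives $v_j=1-u_j/(a-1)$, so $v_j\le1$ and $u_j\le a-1$. Hence $c<1$ and
\begin{equation}\label{eq:rare}
p_j\max\{u_j,v_j\}\le1\qquad\text{for all }j\in A .
\end{equation}

If $i\in S_y$, the expected decrease of $f_i$ is at least
\[
p_yu_y+\sum_{j\in A\setminus\{y\}}p_jv_j=c+(1-p_y)-(a-1)\frac c{a-1}=1-p_y ,
\]
which is the probability of a mistake. If $i\notin S_y$, then $f_i$ can increase only when the guess is $y$ or the advice of $i$. By the penalty condition and \eqref{eq:rare}, each of these two guesses contributes at most $\kappa$ to the expected increase. So the right side of \eqref{eq:step} is at least $1$.
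\end{proof}

\section{Algorithm and Upper Bound}

We apply the abstract theorem to a logarithmic potential.

\begin{tcolorbox}
\textsc{Forecasting Algorithm for Bandit Feedback}

\smallskip
\textbf{Input:} $\delta\in(0,1)$. Set $\lambda=(1-\delta)\ln\beta_d$ and start from the uniform vector $w$.

\smallskip
In each round, follow the experts if they are unanimous. Otherwise, with $a\ge2$ advised choices:
\begin{itemize}
\item[$\triangleright$] For each advised choice $j$, let $x_j=w(S_j)$ and
\[
U_j(\theta)=\ln\Bigl(1-\theta+\frac\theta{x_j}\Bigr),\qquad V_j(\theta)=\ln\Bigl(1-\theta+\frac\theta{1-x_j}\Bigr).
\]
Find the step $\theta_j$ that solves $U_j(\theta_j)+(a-1)V_j(\theta_j)=(a-1)\lambda$.
\item[$\triangleright$] Guess $j$ with probability proportional to $1/U_j(\theta_j)$.
\item[$\triangleright$] Replace $w$ by its successor with step $\theta_j$.
\end{itemize}
\end{tcolorbox}

\begin{lemma}\label{lem:log}
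Each $\theta_j$ is well defined and lies in $(0,1-\delta]$. The potentials $f_i(w)=\ln(1/w_i)/\lambda$ satisfy the conditions of Theorem~\ref{thm:abstract} with $u_j=U_j(\theta_j)/\lambda$, $v_j=V_j(\theta_j)/\lambda$, and $\kappa=\log_2(1/\delta)/(1-\delta)$.
\end{lemma}
\begin{proof}
The functions $U_j,V_j$ are continuous, strictly increasing, and vanish at $0$. By concavity of the logarithm, for $\theta\in[0,1]$,
\begin{equation}\label{eq:UV}
U_j(\theta)\ge\theta\ln\frac1{x_j},\qquad V_j(\theta)\ge\theta\ln\frac1{1-x_j}.
\end{equation}
The function $\ln\frac1x+(a-1)\ln\frac1{1-x}$ is smallest at $x=1/a$. By \eqref{eq:beta}, its value there is $(a-1)\ln\beta_a\ge(a-1)\ln\beta_d$. So $U_j+(a-1)V_j$ reaches $(a-1)\lambda$ at a unique point $\theta_j\in(0,1-\delta]$.

The boundary condition holds because $w_i\le1$. An expert consistent with the answer has its weight multiplied by $e^{\lambda u_j}$ after a right guess and by $e^{\lambda v_j}$ after a wrong one. This gives the decomposition property. Any other expert has its weight multiplied by $1-\theta_j$. One of $x_j$ and $1-x_j$ is at most $1/2$, so \eqref{eq:UV} gives $\lambda\max\{u_j,v_j\}\ge\theta_j\ln2$. Since $\ln\frac1{1-\theta}$ is convex on $[0,1-\delta]$,
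\[
\ln\frac1{1-\theta_j}\le\theta_j\,\frac{\ln(1/\delta)}{1-\delta}\le\kappa\lambda\max\{u_j,v_j\}.\qedhere
\]
\end{proof}

The binding case in this proof is $a=d$, whereas with full information it is $a=2$ \cite{BP}.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Theorem~\ref{thm:abstract} and Lemma~\ref{lem:log},
\[
\E M\le b+\frac{\Lambda+2b\log_2(1/\delta)}{1-\delta}.
\]
The choice $\delta=1/2$ gives $2\Lambda+5b$. For $b=0$, let $\delta\to0$. For $b\ge1$, take $\delta=b/(b+\Lambda)$. The bound becomes $\Lambda+2b+2b(1+b/\Lambda)\log_2(1+\Lambda/b)$, and $(b/\Lambda)\log_2(1+\Lambda/b)\le1/\ln2<3/2$.
\end{proof}

\section{More Precise Upper Bound}\label{sec:regret}

We now bring the coefficient of $b$ down to $1+O(\varepsilon)$. Fix $0<\varepsilon\le1/16$, and let $\gamma=\varepsilon/(2d)$ and $\eta=\gamma\ln d\le\varepsilon$. The state is now a vector $z$ of \emph{scores}, which estimate how often each expert has been right. An expert of weight $v$ is assigned the learning rate
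\[
\nu(v)=\begin{cases}\eta&\text{if }0<v<\gamma,\\ \min\{v/4,\varepsilon\}&\text{if }v\ge\gamma.\end{cases}
\]
The definitions and the two lemmas that follow also apply to the constant rate $\nu\equiv\eta$, which is used in Section~\ref{sec:class}.

Let $\omega:\mathbb R\to(0,\infty)$ be the inverse of the map $w\mapsto\int_1^w\frac{\mathrm dv}{v\,\nu(v)}$. It is continuous and increasing, $\omega(0)=1$, and $\omega'=\nu(\omega)\,\omega\le\varepsilon\omega$ at all but at most one point. Define
\[
\phi(\xi)=\int_{-\infty}^\xi\omega=\int_0^{\omega(\xi)}\frac{\mathrm dv}{\nu(v)},\qquad
f(z)=\min_{c\in\mathbb R}\Bigl\{c+\sum_i\phi(z_i-c)\Bigr\}.
\]
At the minimizing $c$, the weights $w_i=\omega(z_i-c)$ sum to $1$. Adding $1$ to every score adds $1$ to $f$. Since $\phi$ is positive and convex with $\phi'(0)=1$, we have $\phi(\xi)\ge\xi$, and so $f(z)\ge z_i$ for all $i$.

\begin{lemma}\label{lem:stable}
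If $p\ge\max\{\omega(\xi)/2,\gamma\}$, then $p\,[\phi(\xi+1/p)-\phi(\xi)]\le\omega(\xi)(1+\varepsilon/p)$.
\end{lemma}
\begin{proof}
We claim that $\nu(\omega)\le\bar\nu:=\max\{\eta,\min\{p,\varepsilon\}\}$ on $[\xi,\xi+1/p]$. This is clear for the constant rate. For the other rate, $(1/\omega)'\ge-1/4$ wherever $\omega>\gamma$. So $\omega$ needs an interval of length at least $1/p$ to climb from $2p$ to $4p$. Hence $\omega\le4p$ on $[\xi,\xi+1/p]$, which proves the claim.

For $0\le h\le1/p$, convexity of the exponential now gives
\[
\omega(\xi+h)\le\omega(\xi)e^{\bar\nu h}\le\omega(\xi)\bigl(1+h\,p(e^{\bar\nu/p}-1)\bigr).
\]
If $\bar\nu=\min\{p,\varepsilon\}$, then $p(e^{\bar\nu/p}-1)\le2\bar\nu\le2\varepsilon$. If $\bar\nu=\eta$, this expression decreases with $p$, so it is at most $\gamma(e^{\eta/\gamma}-1)=\gamma(d-1)\le2\varepsilon$. Integrating over $h$ proves the lemma.
\end{proof}

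The last case shows that one correct guess may safely multiply small weights by as much as $d$. This is where the base $d$ of the logarithms in $\rho$ comes from.

Given a decomposition, let $x_j=w(S_j)$, let $j^*$ maximize $x_j$, and let $\mu=1-x_{j^*}$. The forecaster plays as follows.
\begin{itemize}
\item If $\mu\le\varepsilon$, it guesses $j^*$, so that $p_{j^*}=1$. After a right guess it adds $1$ to every score. After a wrong guess it adds $1$ to the scores outside $S_{j^*}$.
\item If $\mu>\varepsilon$, it guesses with probabilities
\[
p_{j^*}=x_{j^*},\qquad p_j=\Bigl(1-\frac\varepsilon{2\mu}\Bigr)x_j+\frac\varepsilon{2(d-1)}\quad(j\ne j^*).
\]
After a right guess $j$ it adds $1/p_j$ to the scores in $S_j$. After a wrong guess it changes nothing.
\end{itemize}

\begin{lemma}\label{lem:onestep}
For every correct choice $y$, the new scores $z'$ satisfy
\[
\E z_i'\ge z_i+\mathbf 1[i\in S_y]\ \text{ for all }i,\qquad
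\E f(z')\le f(z)+1-(1-8\varepsilon)(1-p_y).
\]
Moreover, $1-p_y\ge\varepsilon$ unless $\mu\le\varepsilon$ and $y=j^*$.
\end{lemma}
\begin{proof}
The first inequality is immediate from the updates. For the second, let $c$ be the minimizer for $z$ and put $\xi_i=z_i-c$. We bound $f(z')$ by substituting $c$ into its definition, except in the last case.

Suppose $\mu\le\varepsilon$. If $y=j^*$, then $p_y=1$ and $f$ grows by $1$. Otherwise $p_y=0$, and $f$ grows by at most $\sum_{i\notin S_{j^*}}[\phi(\xi_i+1)-\phi(\xi_i)]\le e^\varepsilon\mu\le8\varepsilon$.

Suppose $\mu>\varepsilon$. The $p_j$ sum to $1$, and each satisfies $p_j\ge\max\{x_j/2,\gamma\}$ and $|p_j-x_j|\le\varepsilon/2$. If $x_y\le1/2$, then $1-p_y\ge15/32$. Applying Lemma~\ref{lem:stable} to each expert in $S_y$, the expected growth of $f$ is at most
\[
x_y(1+\varepsilon/p_y)\le x_y+2\varepsilon\le p_y+\tfrac52\varepsilon\le p_y+8\varepsilon(1-p_y),
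\]
as required.

If $x_y>1/2$, then $y=j^*$, $1-p_y=\mu>\varepsilon$, and $h=1/p_y<2$. Since $\omega(\xi-t)\ge\omega(\xi)(1-\varepsilon t)$ for $t\ge0$, we have $\phi(\xi_i)-\phi(\xi_i-h)\ge(1-\varepsilon)hw_i$. Substituting $c+h$ shows that a right guess increases $f$ by at most $h-(1-\varepsilon)h\mu$. The expected growth is therefore at most $1-(1-\varepsilon)(1-p_y)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:regret}]
Start from $z=0$. After any $T$ rounds, Lemma~\ref{lem:onestep} gives
\[
T-M_i\le\E z_i\le\E f(z)\le f(0)+T-(1-8\varepsilon)\E M .
\]
Hence $\E M\le(1+16\varepsilon)M_i+2f(0)$ for every expert $i$. At $z=0$ all weights equal $1/n$, so
\[
f(0)=\int_{1/n}^1\frac{\mathrm dv}{v\,\nu(v)}+n\int_0^{1/n}\frac{\mathrm dv}{\nu(v)} .
\]
Write $g=1/\gamma=2d/\varepsilon$. We have $1/\nu(v)=g/\ln d$ for $v<1/g$, and $1/\nu(v)\le4/v+1/\varepsilon$ otherwise. Integrating,
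\[
f(0)\le6F(g)+\frac{1+\ln n}\varepsilon,\qquad\text{where}\quad
F(g)=\begin{cases}g\,(1+\log_d(n/g))&\text{if }g\le n,\\ n\,(1+\ln(g/n))&\text{if }g\ge n.\end{cases}
\]
Recall that $s^2=db$. For any $g\ge32d$ we have thus obtained a forecaster whose regret, against every expert with $M_i\le b$, is
\[
O\Bigl(\frac{s^2}g+\frac{g\ln n}d+F(g)\Bigr).
\]

Let $\rho=\rho(n,d,b)$ and take $g=\max\{32d,s^2/\rho\}$. The first term is at most $\rho$. If $g=32d$, the other two are $O(d\log_dn)$, since $F(g)\le g(1+\log_dn)$. If $g=s^2/\rho$, the second term is $b\ln n/\rho\le\rho$, and we check that $F(g)\le2\rho$.
\begin{itemize}
\item If $s\le n$, then $\rho\ge\psi\ge s$, so $g\le s$ and $F(g)=\psi^2/\rho+g\log_d(s/g)\le\rho+s$.
\item If $s\ge n$, then $\rho\ge\psi\ge n$, so $g\le s^2/n$. Thus $F(g)\le2\psi$ when $g\ge n$, and $F(g)\le g+n\le2n$ when $g\le n$.
\end{itemize}
This proves $\ell(n,d,b)\le b+O(\rho)$. Taking $b=T$ gives $R(n,d,T)=O(\rho(n,d,T))$, and trivially $R(n,d,T)\le T$.
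\end{proof}

\section{Infinite Classes of Experts}\label{sec:class}

Now the experts are the functions $h:\mathcal X\to[d]$ in a class $\mathcal H$. Each round shows an instance $x\in\mathcal X$, and $h$ advises $h(x)$. Consider complete binary trees in which every internal node carries an instance and its two outgoing edges carry distinct choices. The \emph{Littlestone dimension} $\Ldim(\mathcal H)$ is the largest depth of such a tree in which every root-to-leaf path agrees with some $h\in\mathcal H$ \cite{Lit88,DSBS15}. We set $\Ldim(\emptyset)=-1$.

For nonempty $V\subseteq\mathcal H$, let $V_{x,j}=\{h\in V:h(x)=j\}$. At most one $j$ has $\Ldim(V_{x,j})=\Ldim(V)$, since two such trees could be joined into a deeper one.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The class of all functions from $[L]$ to $[d]$ has dimension $L$. The proofs of Lemmas~\ref{lem:perfect}(i) and~\ref{lem:pad} apply to it and give the lower bound $b+L\lfloor d/2\rfloor/2\ge b+dL/6$.

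For the upper bound, use the forecaster of Section~\ref{sec:regret} with $\varepsilon=1/20$ and the constant rate $\eta=\ln d/(40d)$. After dropping an additive constant, the potential is $f(z)=\frac1\eta\ln\sum_ie^{\eta z_i}\ge\max_iz_i$. Let $\alpha=\eta\varepsilon^2$.

The role of the experts is played by a finite pool of nonempty subclasses with scores. Initially it consists of $\mathcal H$ with score $0$. On seeing $x$, split each member $V$ with score $z$ into
\begin{itemize}
\item a copy of $V$ with score $z+\ln(1-\alpha)/\eta$, advising a choice $j$ that maximizes $\Ldim(V_{x,j})$, and
\item each nonempty $V_{x,j}$ with score $z+\ln(\alpha/d)/\eta$, advising $j$.
\end{itemize}
Splitting does not increase $f$. Play the round with the new pool. If $\mu\le\varepsilon$ and the guess is right, undo the split and add $1$ to each of the old scores. Otherwise call the round \emph{kept}. In both cases the bound of Lemma~\ref{lem:onestep} on the growth of $f$ holds.

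Whether a round is kept is determined by the past and by $(x,y)$. In a kept round the forecaster errs with probability at least $\varepsilon$. So the expected number of kept rounds is at most $\E M/\varepsilon$.

Fix $h\in\mathcal H$ and follow one member of the pool that contains $h$. In a kept round, pass from $V$ to its copy if the copy advises $h(x)$, and to $V_{x,h(x)}$ otherwise. A move of the first kind lowers the score by at most $2\alpha/\eta$. A move of the second kind lowers it by $\ln(d/\alpha)/\eta$ and reduces the dimension, so it occurs at most $L$ times. The member we follow advises $h(x)$ and does not depend on the current guess. By Lemma~\ref{lem:onestep}, its expected score after $T$ rounds is at least the left side of
\[
T-M_h-\frac L\eta\ln\frac d\alpha-2\varepsilon\,\E M\ \le\ \E f(z)\ \le\ T-(1-8\varepsilon)\E M .
\]
Since $1-10\varepsilon=1/2$ and $\ln(d/\alpha)=O(\ln d)$, we conclude that $\E M\le2M_h+O(dL)$.
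\end{proof}

\end{document}
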